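# Asymptotically optimal robust nonparametric intervals for the median under sequential contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Kakiuchi and Kimura (2012) gave a confidence interval for the median of an unknown model distribution when the data are i.i.d. from a member of its $(c_1,c_2,\gamma)$-neighborhood, and proved that it is efficient to first order. We strengthen both the coverage and the efficiency. For any neighborhood generated by a concave distortion, of size $0<\lambda<1$, we construct a nonrandomized interval that has at least the nominal coverage for every $n\ge3$, even if the distribution of each observation is chosen from the neighborhood in the light of the earlier observations.

For fixed $\lambda$ and i.i.d. data from any absolutely continuous distribution, the interval covers each value outside the identified set with a probability that exceeds the smallest possible by at most $(\kappa+o(1))(\log n)/(4Dn)$. Here $D=\lambda\log\{(1+\lambda)/(1-\lambda)\}$, and $\kappa$ depends only on the level. No confidence set with the same guarantee improves the constant, and those that ignore the order of the data have a worst-case excess of order at least $n^{-1/2}$. For confidence levels above $1/2$ and model distributions supported on an interval, we also find the maximum asymptotic length without symmetry or unimodality, and show that no robust interval has a smaller one.

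*AMS Subject classifications:* Primary 62G35, Secondary 62G15, 62F35

*Key words:* Deficiency, maximum asymptotic length, median, minimax regret, robust nonparametric confidence interval, sequential contamination, sign test, special capacity.

## 1 Introduction

A robust confidence interval has to cover a parameter of the model distribution although the data only come from a distribution near it. Following Huber (1965, 1968), nearness is described by a neighborhood. The special capacities of Rieder (1977) and Bednarski (1981) generate a large class of these, including contamination and total variation neighborhoods.

For the median of an unknown model distribution $F^\circ$, Yohai and Zamar (2004) recalibrated the sign interval under $\varepsilon$-contamination. Ando, Kakiuchi and Kimura (2009) extended this to the $(c,\gamma)$-neighborhood, and Kakiuchi and Kimura (2012), cited below as KK, to the $(c_1,c_2,\gamma)$-neighborhood. KK obtain the minimum coverage for i.i.d. samples (their Theorem 4.1) and the maximum asymptotic length for symmetric unimodal $F^\circ$ (their Theorem 4.2). They also show that, for uncontaminated data, no robust interval with almost surely convergent endpoints has a shorter limit (their Theorem 4.4). Their coverage formula fails if the contamination reacts to earlier observations. Their efficiency statement cannot distinguish two intervals with the same limit.

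Among later results, Paul and Kuchibhotla (2024) analyze the width of the sign interval without contamination, and Luo and Gao (2024) find optimal rates for parametric location models with an unknown amount of contamination. Contamination that depends on the past appears in Brandão, Harrow, Lee and Peres (2020), who obtain error exponents, and in Saha and Ramdas (2024), who construct supermartingale tests and study their growth rates. Chen and Epstein (2022) prove a central limit theorem for such models. To our knowledge, the accuracy attainable at a fixed confidence level under this kind of contamination has not been determined for the median.

Our main result, Theorem 4.1, determines it. We construct an interval $J_n$ that is valid in finite samples whenever the conditional distribution of each observation lies in the neighborhood. At every absolutely continuous data distribution $G$, we compare $J_n$ with the best confidence set that is tailored to $G$ and need only be valid for i.i.d. samples. For a fixed neighborhood, $J_n$ loses the equivalent of $(\log n)/(2D)+O(\log\log n)$ observations, and this loss is unavoidable in the minimax sense. Theorem 4.2 translates the result into expected length under a local condition on the density and a moment condition. Theorem 4.3 removes symmetry and unimodality from the length formula of KK and, for levels above $1/2$, proves the formula minimax with no convergence assumption on the competitors.

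Several ingredients are borrowed. The identified set under contamination is due to Horowitz and Manski (1995), and Imbens and Manski (2004) observed that one-sided critical values suffice asymptotically when such a set has positive length. Our benchmark combines the classical optimality proof for the sign test (Lehmann and Romano, 2005, Section 3.8) with an argument of Pratt (1961). Spending part of the sample to choose the test is familiar in sensitivity analysis (Heller, Rosenbaum and Small, 2009), and we end that part by the rule of Wald (1945). Statistics that follow the sign of a running sum, and the backward recursion for worst-case expectations, appear in Chen and Epstein (2022). Replacing randomization by the order of the trials is due to Korn (1987). The new points are the interval built from these ingredients, its error bound, and the matching lower bound.

Section 2 sets up the neighborhoods and the sampling model. Section 3 characterizes the attainable accuracy. Section 4 contains the interval and its optimality properties, and Section 5 the corresponding test. All proofs are in Section 6.

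## 2 The $h$-neighborhood and sequential samples

A *model distribution* is an absolutely continuous distribution $F^\circ$ on $\mathbb R$ with a unique median $\theta$. A *concave distortion* is a continuous, concave, nondecreasing function $h:[0,1]\to[0,1]$ with $h(1)=1$. It satisfies $h(v)\ge v$.

**Definition 2.1** The *$h$-neighborhood* of $F^\circ$ and its *size* are
$$\mathcal P_h(F^\circ)=\{G\mid G\{A\}\le h(F^\circ\{A\})\text{ for all Borel }A\},\qquad \lambda=2h(1/2)-1 .$$

The following are special cases.

- (i) $\varepsilon$-contamination: $h(v)=(1-\varepsilon)v+\varepsilon$ and $\lambda=\varepsilon$.
- (ii) Total variation: $h(v)=\min(v+\delta,1)$ and $\lambda=2\delta$, for $\delta<1/2$.
- (iii) The $(c_1,c_2,\gamma)$-neighborhood: $h(v)=\min(c_2v+\gamma,\,c_1v+1-c_1)$ and $\lambda=\min(c_2+2\gamma-1,\,1-c_1)$, which is the size defined by KK.

Throughout, $0<\lambda<1$ and $0<\alpha<1$ are fixed. We write
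$$p=\frac{1+\lambda}2,\quad q=\frac{1-\lambda}2,\quad r=\frac pq,\quad \sigma=\sqrt{pq},\quad D=\lambda\log r,\quad z=\Phi^{-1}(1-\alpha),$$
where $\Phi$ and $\phi$ are the standard normal distribution function and density. Unless stated otherwise, the positive constants $c,C$, the $O(\cdot)$ terms and the meaning of "large $n$" depend only on $\lambda$ and $\alpha$.

**Definition 2.2** A sequence $X_1,X_2,\dots$ is a *sequential sample* from $\mathcal P_h(F^\circ)$ if it is adapted to a filtration $(\mathcal A_i)$ and the conditional distribution of $X_i$ given $\mathcal A_{i-1}$ belongs to $\mathcal P_h(F^\circ)$ almost surely.

A confidence set $\Gamma$ is based on $X_1,\dots,X_n$ and possibly on an independent random variable. We assume that $1\{t\in\Gamma\}$ is jointly measurable.

**Definition 2.3** $\Gamma$ is *robust* if $P(\theta\in\Gamma)\ge1-\alpha$ for every model distribution $F^\circ$ and every i.i.d. sample from a member of $\mathcal P_h(F^\circ)$. It is *sequentially robust* if the same holds for every sequential sample from $\mathcal P_h(F^\circ)$.

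**Example 2.1** By Theorem 4.1 of KK, the largest probability that $[X_{(1)},X_{(n)})$ misses $\theta$ for i.i.d. samples is $p^n+q^n$. A sequential sample can put each later observation on the same side of $\theta$ as $X_1$ with probability $p$. The interval then misses with probability $p^{n-1}$, which is larger for all $n\ge2$.

## 3 Characterization of the attainable accuracy

Let $G$ be absolutely continuous, and let $P_G$ refer to an i.i.d. sample from $G$. Put
$$u_G(t)=\max\{G(t),1-G(t)\},\qquad \Theta(G)=\{t\mid u_G(t)\le p\}.$$
We call $\Theta(G)$ the *identified set*. Let $B_{m,u}$ be a binomial $(m,u)$ variable and $U$ an independent uniform variable on $(0,1)$. Define $b_m$ and $\beta_m$ by
$$P(B_{m,p}+U\le b_m)=1-\alpha,\qquad \beta_m(u)=P(B_{m,u}+U\le b_m).\tag{3.1}$$

**Theorem 3.1** *Let $n\ge1$ and let $G$ be absolutely continuous. Every robust $\Gamma$ satisfies $P_G(t\in\Gamma)\ge1-\alpha$ for $t\in\Theta(G)$, and*
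$$P_G(t\in\Gamma)\ge\beta_n(u_G(t))\quad\text{whenever }u_G(t)\ge p.\tag{3.2}$$
*A sequentially robust randomized interval, depending on $G$, attains equality in (3.2) for all such $t$.*

Thus $\beta_n$ is the exact benchmark under both notions of robustness. Since $G$ is unknown, we judge a confidence set by its *regret*
$$R(\Gamma)=\sup\{P_G(t\in\Gamma)-\beta_n(u_G(t))\mid G\text{ absolutely continuous},\ u_G(t)\ge p\}.$$

Let $T(t)=\#\{i\le n\mid X_i\le t\}$. The randomized version of the interval of KK is
$$I_n^*=\{t\mid \max(T(t),n-T(t))+U\le b^*\},$$
where $b^*$ is chosen so that the inequality has probability $1-\alpha$ when $T(t)$ is binomial $(n,p)$.

**Theorem 3.2** (i) *For every $n$, $I_n^*$ is robust and minimizes $R$ among all robust confidence sets. Moreover $R(I_n^*)=\exp\{-nD+O(\sqrt n)\}$.*

(ii) *For large $n$, every sequentially robust $\Gamma$ that is invariant under permutations of the observations has $R(\Gamma)\ge cn^{-1/2}$.*

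Part (i) is a finite-sample optimality theorem in the sampling model of KK. Part (ii) limits what any recalibration of the sign interval can achieve for sequential samples.

## 4 Robust nonparametric confidence intervals

### 4.1 The sequentially robust confidence interval

Let $n\ge3$. For $t\in\mathbb R$ let $\xi_i(t)=1$ if $X_i\le t$ and $\xi_i(t)=-1$ otherwise, and put
$$S_i(t)=\xi_1(t)+\dots+\xi_i(t),\qquad Y_i(t)=1\{\xi_i(t)S_{i-1}(t)>0\},$$
with $S_0=0$. Thus $Y_i(t)$ records whether $X_i$ falls on the side of $t$ that holds a strict majority of the earlier observations. We start counting these agreements at the time
$$\tau(t)=\min\{i\mid |S_i(t)|=K\}\wedge M,$$
where
$$K=\left\lceil\frac{\log(\sqrt n\,\log n)}{\log r}\right\rceil,\qquad M=\left\lceil\frac{(\log n)^2}{\lambda^2}\right\rceil\wedge\left\lfloor\frac n2\right\rfloor .$$

For $y\in\{0,1\}^m$ with sum $|y|$, let $\operatorname{rk}(y)$ be the number of vectors with the same sum that precede $y$ lexicographically, and let
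$$W(y)=|y|+\operatorname{rk}(y)\Big/\binom m{|y|}.$$
Define $\bar b_m$ as $b_m$ in (3.1), with $\alpha$ replaced by $\alpha(1-1/n)$. We say that $t$ is *accepted* if
$$\sum_{\tau(t)<i\le M}Y_i(t)+W(Y_{M+1}(t),\dots,Y_n(t))\le\bar b_{n-\tau(t)}\tag{4.1}$$
and
$$|S_n(t)|\le n\lambda+\sqrt{2n\log(2n/\alpha)}.\tag{4.2}$$

**Definition 4.1** $J_n$ is the convex hull of the set of accepted points.

Acceptance is constant between consecutive order statistics. Hence $J_n$ is empty or has endpoints among the order statistics and $\pm\infty$. Every point of $J_n$ satisfies (4.2), because $S_n(t)$ is monotone in $t$.

For $u\ge p$ write
$$x=\frac{\sqrt n\,(u-p)}\sigma,\qquad \rho(x)=x\,\phi(x-z),\qquad \kappa=\max_{x\ge0}\rho(x),\qquad d_n=\frac{\log n}{2D}.$$

**Theorem 4.1** (i) *$J_n$ is sequentially robust for every $n\ge3$.*

(ii) *For large $n$, every absolutely continuous $G$ and every $t$ with $u=u_G(t)\ge p$,*
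$$P_G(t\in J_n)\le\beta_n(u)+\frac{d_n+C\log\log n}{2n}\,\rho(x)+\frac Cn.\tag{4.3}$$

(iii) *Fix $\nu,x_0>0$, and let $\Gamma_n$ be sequentially robust with $R(\Gamma_n)\le(\log n)^\nu/n$. For large $n$, every absolutely continuous $G$ and every $t$ with $u=u_G(t)\ge p$ and $x\le x_0$,*
$$P_G(t\in\Gamma_n)\ge\beta_n(u)+\frac{d_n-C\log\log n}{2n}\,\rho(x)-\frac Cn.\tag{4.4}$$
*Here $C$ and the threshold for $n$ may also depend on $\nu$ and $x_0$.*

(iv) *Both $R(J_n)$ and the infimum of $R$ over all sequentially robust confidence sets are*
$$\frac{\kappa\log n}{4Dn}+O\!\left(\frac{\log\log n}n\right).\tag{4.5}$$

**Remark 4.1** By Lemma 6.4, the right side of (4.3) is $\beta_{n-j}(u)+O(1/n)$ with $j=d_n+O(\log\log n)$. So $d_n$ is a deficiency in the sense of Hodges and Lehmann (1970). Taking $x=0$ shows that, for each $F^\circ$, the minimum coverage of $J_n$ lies between $1-\alpha$ and $1-\alpha+C/n$.

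**Remark 4.2** Parts (ii)–(iv) are asymptotic statements for fixed $\lambda$. For small $\lambda$ we have $d_n\approx(\log n)/(4\lambda^2)$, and we claim no optimality for small samples or shrinking neighborhoods.

### 4.2 Length of the sequentially robust confidence interval

By Theorem 3.1, every point of $\Theta(G)$ must be covered with probability at least $1-\alpha$. We therefore consider the length outside $\Theta(G)$. Let $e_n(G)$ be the minimum of $E_G|\Gamma\setminus\Theta(G)|$ over all robust $\Gamma$, where $|\cdot|$ is Lebesgue measure.

**Theorem 4.2** *Suppose that $G$ has a density $g$ that is continuous and positive at $\theta_L=G^{-1}(q)$ and $\theta_R=G^{-1}(p)$, and that $\int|y|^s\,dG(y)<\infty$ for some $s>0$. Then, as $n\to\infty$,*
$$e_n(G)\sim\frac{\sigma\{z\Phi(z)+\phi(z)\}}{\sqrt n}\left\{\frac1{g(\theta_L)}+\frac1{g(\theta_R)}\right\}$$
*and*
$$\frac{E_G|J_n\setminus\Theta(G)|}{e_n(G)}=1+(1+o(1))\frac{\log n}{4Dn}.\tag{4.6}$$
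*For every sequence $\Gamma_n$ as in Theorem 4.1(iii), the corresponding ratio is at least $1+(1-o(1))(\log n)/(4Dn)$.*

As in KK, the real neighborhood may differ from the one used in the design. Let it be given by a concave distortion $\tilde h$. The *maximum asymptotic length* of a sequence of intervals is
$$L\{\Gamma_n,F^\circ,\tilde h\}=\sup_{G\in\mathcal P_{\tilde h}(F^\circ)}\operatorname{ess\,sup}\ \limsup_{n\to\infty}|\Gamma_n| ,$$
with the essential supremum taken under $P_G$. Let $L^{\rm seq}$ be the same supremum over all sequential samples from $\mathcal P_{\tilde h}(F^\circ)$. Put
$$v_1=\min\{v\mid\tilde h(v)\ge q\},\qquad v_2=\min\{v\mid\tilde h(v)\ge2q\}.$$

**Theorem 4.3** *Let $\alpha<1/2$, let the model distribution $F^\circ$ be strictly increasing on $\{0<F^\circ<1\}$, and put $Q=(F^\circ)^{-1}$.*

(i) *If $\tilde h(0)<q$, then*
$$L\{J_n,F^\circ,\tilde h\}=L^{\rm seq}\{J_n,F^\circ,\tilde h\}=\Lambda:=\max_{v_1\le v\le v_2-v_1}\{Q(1-v_2+v)-Q(v)\}<\infty,$$
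*and $L\{\Gamma_n,F^\circ,\tilde h\}\ge\Lambda$ for every sequence of robust intervals. If $F^\circ$ has a symmetric unimodal density, the maximum is attained at $v=v_1$.*

(ii) *If $\tilde h(0)\ge q$, then $L\{\Gamma_n,F^\circ,\tilde h\}=\infty$ for every sequence of robust intervals.*

**Remark 4.3** For the $(\tilde c_1,\tilde c_2,\tilde\gamma)$-neighborhood, $\tilde h(0)<q$ means $\lambda<1-2\tilde\gamma$, and
$$v_j=\max\left\{\frac{jq-\tilde\gamma}{\tilde c_2},\ 1-\frac{1-jq}{\tilde c_1}\right\},\qquad j=1,2,$$
with the second entry omitted if $\tilde c_1=0$. The three formulas (4.8)–(4.10) of KK are the three possible forms of $Q(1-v_2+v_1)-Q(v_1)$.

## 5 The sequentially robust nonparametric test

Consider $H_0:\theta=\theta_0$ against $H_1:\theta\ne\theta_0$. A test is *robust* if its level is at most $\alpha$ for all i.i.d. samples from the $h$-neighborhood of any model distribution with median $\theta_0$. It is *sequentially robust* if this holds for all sequential samples. By Theorem 3.1, the power envelope is $1-\beta_n(u_G(\theta_0))$. The *shortfall* of a test is the supremum of the envelope minus its power, over absolutely continuous $G$ with $u_G(\theta_0)\ge p$.

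**Theorem 5.1** *Let $\varphi_n=1\{\theta_0\notin J_n\}$.*

(i) *$\varphi_n$ is sequentially robust for $n\ge3$. Its shortfall and the smallest shortfall of any sequentially robust test are both of the form (4.5).*

(ii) *Let $\tilde h(0)<q$ and let $F^\circ$ be a model distribution. If $F^\circ(\theta_0)\notin[v_1,1-v_1]$, the power of $\varphi_n$ tends to one uniformly over sequential samples from $\mathcal P_{\tilde h}(F^\circ)$. Otherwise there is $G\in\mathcal P_{\tilde h}(F^\circ)$ at which every robust test has power at most $\alpha$.*

For $F^\circ$ as in Theorem 4.3, the consistency distance of KK is therefore $\max\{\theta-Q(v_1),\,Q(1-v_1)-\theta\}$, and no robust test has a smaller one.

## 6 Proofs

We write $P_v$ and $E_v$ for i.i.d. signs with $P(\xi_i=1)=v$. We begin with four lemmas.

**Lemma 6.1** *Let $A_1,\dots,A_k$ be a partition of $\mathbb R$ with $F^\circ\{A_j\}>0$, and let $G=\sum_jg_jF^\circ\{\cdot\mid A_j\}$ be a probability measure. If $G\{A\}\le h(F^\circ\{A\})$ for every union $A$ of cells, then $G\in\mathcal P_h(F^\circ)$.*

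*Proof.* The function $y\mapsto h(\sum_jy_jF^\circ\{A_j\})-\sum_jy_jg_j$ is concave on $[0,1]^k$ and nonnegative at the vertices, hence everywhere. For a Borel set $A$ take $y_j=F^\circ\{A\mid A_j\}$. $\square$

Fix a confidence set $\Gamma$, an absolutely continuous $G$ and a point $t$. Let $G^{+}$ and $G^{-}$ be the conditional distributions of $G$ on $(-\infty,t]$ and $(t,\infty)$. If one half-line is null, use any absolutely continuous distribution on it. Put $G_v=vG^++(1-v)G^-$. For $s\in\{-1,1\}^n$, let $\psi(s)$ be the probability of $t\notin\Gamma$ when the $X_i$ are independent with distributions $G^{s_i}$. Then $P_{G_v}(t\notin\Gamma)=E_v\psi$.

**Lemma 6.2** *If $\Gamma$ is robust, then $E_v\psi\le\alpha$ for $q\le v\le p$. If $\Gamma$ is sequentially robust, then $E\psi(\xi)\le\alpha$ for every random sign vector with $q\le P(\xi_i=1\mid\xi_1,\dots,\xi_{i-1})\le p$ for all $i$.*

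*Proof.* Suppose first that $t$ is the unique median of $F^\circ=G_{1/2}$. By Lemma 6.1, $G_v\in\mathcal P_h(F^\circ)$ for $q\le v\le p$. Drawing $X_i$ from $G^{\xi_i}$ thus gives an i.i.d. or a sequential sample from $\mathcal P_h(F^\circ)$, and the claims follow.

In general, mix $G^+$ and $G^-$ with weight $\eta$ with the uniform distributions on $(t-1,t)$ and $(t,t+1)$, respectively. This makes the median unique and changes $\psi$ by at most $n\eta$. Let $\eta\to0$. $\square$

**Lemma 6.3** *Let $Y_i\in\{0,1\}$ be adapted with $P(Y_i=1\mid\mathcal A_{i-1})\le p$, and let $f$ be nondecreasing in each coordinate. Then $E\{f(Y_{j+1},\dots,Y_n)\mid\mathcal A_j\}$ is at most the expectation of $f$ under independent Bernoulli $(p)$ variables.*

*Proof.* Conditioning on $\mathcal A_{n-1}$ gives the upper bound $pf(\dots,1)+qf(\dots,0)$, which is nondecreasing in the remaining coordinates. Iterate. $\square$

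**Lemma 6.4** *For large $n$ the following hold uniformly in $0\le j\le M$, with $m=n-j$.*

(i) *Both $b_m$ and $\bar b_m$ equal $mp+\sigma z\sqrt m+a_0+O(n^{-1/2})$, with the same constant $a_0$.*

(ii) *Uniformly in $p\le u\le1$,*
$$\beta_{n-j}(u)=\beta_n(u)+\frac{j\rho(x)}{2n}+O(1/n),\qquad\beta_n(u)=\Phi(z-x)+O(n^{-1/2}\log^2n).$$

(iii) *Uniformly in $0\le u\le1$, the density of $B_{m,u}+U$ is $O(n^{-1/2})$ on $[np-n^{2/3},np+n^{2/3}]$.*

*Proof.* We use the Edgeworth expansion of the binomial distribution (Uspensky, 1937, Chapter VII). With $\sigma_u^2=u(1-u)$ and $w=(y-\frac12-mu)/(\sigma_u\sqrt m)$, it states that
$$P(B_{m,u}+U\le y)=\Phi(w)+\frac{1-2u}{6\sigma_u\sqrt m}(1-w^2)\phi(w)+O(1/m),\tag{6.1}$$
uniformly over integers $y$ and over $u$ in compact subsets of $(0,1)$. The left side is linear between integers, and the two explicit terms have second derivative $O(1/m)$ in $y$. So (6.1) holds for all real $y$. Inverting it at $u=p$ gives (i), since the two levels differ by $O(1/n)$.

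For (ii), first let $x\le\log n$. By (i), the value of $w$ at $y=b_m$ is
$$w_m=\frac\sigma{\sigma_u}\left\{z-x\sqrt{m/n}+\frac{a_0-1/2}{\sigma\sqrt m}\right\}+O(1/n).$$
Here $\sigma/\sigma_u=1+O(n^{-1/2}\log n)$ and $M=O(\log^2n)$. Hence
$$w_n=z-x+O(n^{-1/2}\log^2n),\qquad w_{n-j}-w_n=\frac{xj}{2n}+O(1/n).$$
Substitution in (6.1) gives both formulas. If $x>\log n$, Hoeffding's inequality gives $\beta_m(u)\le e^{-cx^2}$, and every term in the two formulas is $O(1/n)$.

For (iii), use $P(B_{m,u}=k)\le P(B_{m,k/m}=k)$ and Stirling's formula. $\square$

We also need the likelihood ratio $\ell(m,k)=(u/p)^k\{(1-u)/q\}^{m-k}$. For bounded $x$,
$$\log\ell(m,k)=(k-mp)\,a_u-m\,D_u,\qquad a_u=\frac x{\sigma\sqrt n}+O(1/n),\quad D_u=O(1/n),\tag{6.2}$$
where $a_u=\log[uq/\{p(1-u)\}]$ and $D_u=p\log(p/u)+q\log\{q/(1-u)\}$.

### Proof of Theorem 3.1

The first assertion is Lemma 6.2 with $v=G(t)$. If $u=G(t)\ge p$, then $E_p\psi\le\alpha$ and the Neyman–Pearson lemma give $E_u\psi\le1-\beta_n(u)$. The case $G(t)\le q$ is symmetric.

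Let $\mu$ be a median of $G$. The set
$$\{t\ge\mu\mid T(t)+U\le b_n\}\cup\{t<\mu\mid n-T(t)+U\le b_n\}$$
is an interval. It is sequentially robust by Lemma 6.3, and it attains equality in (3.2). $\square$

### Proof of Theorem 3.2

(i) Let $\bar P_v=(P_v+P_{1-v})/2$ and $l_v=\frac12\log\{v/(1-v)\}$. For $1/2\le v\le u<1$, the ratio $d\bar P_u/d\bar P_v$ is proportional to $\cosh(l_uS_n)/\cosh(l_vS_n)$, which is nondecreasing in $|S_n|$. Consequently the test $\psi^*$ associated with $I_n^*$ has level $\alpha$ on $q\le v\le p$, and it is most powerful for $\bar P_p$ against $\bar P_u$ when $p\le u<1$. For robust $\Gamma$, Lemma 6.2 then gives
$$R(\Gamma)\ge1-\tfrac12(E_u\psi+E_{1-u}\psi)-\beta_n(u)\ge1-E_u\psi^*-\beta_n(u).$$
The supremum of the right side over $u$ is $R(I_n^*)$.

For large $n$ we have $b^*\ge b_n>n/2+1$, so the two tails of the rejection region are disjoint. Let
$$A_1=\{b_n<T+U\le b^*\},\qquad A_2=\{n-T+U>b^*\}.$$
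The regret at $u$ is $P_u(A_1)-P_u(A_2)$, and $P_p(A_1)=P_p(A_2)=:\delta$. The probability $P_p(A_2)$ is exponentially small, while the $P_p$-density of $T+U$ is at least $cn^{-1/2}$ on $[b_n,b_n+1]$. Thus $b^*\le b_n+1$. Now $n-b^*=nq+O(\sqrt n)$, and Stirling's formula gives $\delta=\exp\{-nD+O(\sqrt n)\}$.

By Lemma 6.4(iii), $P_u(A_1)\le C\delta$ for all $u$. At $x=1$, (6.2) shows that the likelihood ratio is bounded below on $A_1$ and tends to zero uniformly on $A_2$. Hence $c\delta\le R(I_n^*)\le C\delta$.

(ii) We may assume $R=R(\Gamma)\le n^{-1/2}$. Put $f(v)=E_v\psi$. Differentiating the likelihood twice gives $|f''(v)|\le2n/\{v(1-v)\}$. Also $\alpha-R\le f(p)\le\alpha$, and for fixed $x>0$,
$$f(p+\sigma x/\sqrt n)\ge1-\Phi(z-x)-o(1).$$
Taylor's formula with a sufficiently small fixed $x$ yields $f'(p)\ge c\sqrt n$. In the same way $f(q)\ge\alpha-R$ and $-f'(q)\ge c\sqrt n$.

Since $\psi$ is symmetric in its coordinates, $f'(v)/n=E_v(\psi\mid\xi_1=1)-E_v(\psi\mid\xi_1=-1)$. Therefore
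$$E_p(\psi\mid\xi_1=1)=f(p)+qf'(p)/n,\qquad E_q(\psi\mid\xi_1=-1)=f(q)-qf'(q)/n .$$
Let $\xi_1$ be a fair sign, and let each later sign independently equal $\xi_1$ with probability $p$. Lemma 6.2 gives $\alpha\ge\alpha-R+cq/\sqrt n$. $\square$

### Proof of Theorem 4.1

We use two properties of $W$. First, $|y|\le W(y)<|y|+1$, so $W$ is increasing in each coordinate. Second, if $y$ has $m$ independent Bernoulli $(u)$ coordinates, its rank is uniform given its sum, so that
$$W(y)+U\Big/\binom m{|y|}\quad\text{has the distribution of}\quad B_{m,u}+U.\tag{6.3}$$

**Part (i).** Take $t=\theta$ and a sequential sample. Each value of $\xi_i$ has conditional probability at most $h(1/2)=p$. Hence $P(Y_i=1\mid\mathcal A_{i-1})\le p$.

The event $\{\tau=j\}$ belongs to $\mathcal A_j$, and on it the indicator that (4.1) fails is a nondecreasing function of $Y_{j+1},\dots,Y_n$. By Lemma 6.3 and (6.3), the conditional probability of failure is at most
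$$P(B_{n-j,p}+U>\bar b_{n-j})=\alpha(1-1/n).$$
Moreover $|E(\xi_i\mid\mathcal A_{i-1})|\le\lambda$. By the Azuma–Hoeffding inequality, (4.2) fails with probability at most $\alpha/n$. So $\theta$ is accepted with probability at least $1-\alpha$.

**Part (ii).** Reflecting the data reflects $J_n$, apart from its endpoints. We may therefore assume $u=G(t)\ge p$. Quantities without an argument are evaluated at $t$. Call $X_1,\dots,X_M$ *early* and the other observations *late*. For $t'\ge t$ put
$$H(t')=W\big((1\{X_i\le t'\})_{M<i\le n}\big),\qquad k(t')=\bar b_{n-\tau(t')}-\sum_{\tau(t')<i\le M}Y_i(t').$$
The function $H$ is nondecreasing, and $k$ changes only at early observations. Adding one Bernoulli trial shows $\bar b_m\le\bar b_{m+1}\le\bar b_m+1$, so
$$\bar b_n-M\le k(t')\le\bar b_n .$$

Let $\mathcal E$ be the event that $S_i>0$ for all $M\le i\le n$. Then
$$P_G(\mathcal E^c)\le\sum_{i\ge M}e^{-i\lambda^2/2}=O(1/n).$$
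On $\mathcal E$, condition (4.1) at any $t'\ge t$ reads $H(t')\le k(t')$, because $S_i(t')\ge S_i(t)$. If $t\in J_n$, some $t'\ge t$ is accepted. Hence
$$P_G(t\in J_n)\le P_G\{H(t)\le k(t)\}+P_G(\mathcal H)+O(1/n),\tag{6.4}$$
where $\mathcal H$ is the event that $H(t)>k(t)$ and $H(t')\le k(t')$ for some $t'>t$.

*The effect of taking the hull.* On $\mathcal H$ we have $k(t')\ne k(t)$, so $(t,t']$ contains an early observation. Also
$$\bar b_n-M<H(t)\le H(t')\le\bar b_n,$$
so $(t,t']$ contains at most $M$ late observations. Thus one of the $M+1$ smallest observations above $t$ is early.

The event $\bar b_n-M<H(t)\le\bar b_n$ depends only on the signs at $t$. It has probability $O(M/\sqrt n)$ by (6.3) and Lemma 6.4(iii), and on it at least $qn/2$ observations exceed $t$. Given the signs, these observations are i.i.d. and have no ties. It follows that
$$P_G(\mathcal H)\le\frac{CM}{\sqrt n}\cdot\frac{M(M+1)}{qn/2}=O(1/n).\tag{6.5}$$

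*The effect of a wrong majority.* Put
$$N=\#\{\tau<i\le M\mid\xi_i=1\},\qquad Z=\#\{\tau<i\le M\mid S_{i-1}\le0\}.$$
Then $k(t)\le\bar b_{n-\tau}-N+Z$.

Extend $S_i$ to an infinite random walk. It ever falls $K$ below its starting point with probability $\{(1-u)/u\}^K\le r^{-K}$. For $Z$ to be positive, the walk must hit $-K$ before $K$, or return from $K$ to $0$. Started at $-K$, it reaches $0$ in mean time at most $K/\lambda$. Started at $0$, it spends mean time at most $\sum_{i\ge0}e^{-i\lambda^2/2}$ at or below $0$. The strong Markov property and the choice of $K$ give
$$E_uZ\le2r^{-K}(K/\lambda+C)=O(n^{-1/2}).\tag{6.6}$$

Let $H^*$ be the variable obtained from $H(t)$ as in (6.3). It is independent of the early observations. Unless all late signs agree, $H^*\le H(t)+1/(n-M)$. If they all equal $1$, then $H(t)=n-M>k(t)$. If they all equal $-1$, then $H^*\le1$. By Lemma 6.4(i), in every case
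$$H(t)\le k(t)\quad\Longrightarrow\quad H^*\le b_{n-\tau}-N+Z+Cn^{-1/2}.$$
Given the signs up to $\tau$, the variable $N+H^*$ is distributed as $B_{n-\tau,u}+U$. Conditioning on all early signs and using Lemma 6.4(iii) for the extra term, we obtain
$$P_G\{H(t)\le k(t)\}\le E_u\beta_{n-\tau}(u)+Cn^{-1/2}(E_uZ+n^{-1/2}).\tag{6.7}$$

Finally, $\tau$ is at most the hitting time of $K$, so
$$E_u\tau\le K/\lambda=d_n+O(\log\log n).$$
Combining (6.4)–(6.7) with Lemma 6.4(ii) proves (4.3).

**Part (iii).** The idea is that a test with small regret can depend only very weakly on the signs observed before $P_p$ and $P_q$ have been told apart.

By symmetry let $u=G(t)\ge p$. Take $\psi$ as in Lemma 6.2 and write $R=R(\Gamma_n)$. The regret bound is used only at $(G_p,t)$ and $(G_q,t)$, where it gives
$$E_p\psi\ge\alpha-R,\qquad E_q\psi\ge\alpha-R.\tag{6.8}$$

*The worst-case conditional level.* Define functions $V_i$ of $\xi_1,\dots,\xi_i$ backwards from $V_n=\psi$. With $V_i^\pm=V_i(\xi_1,\dots,\xi_{i-1},\pm1)$, put
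$$\Delta_i=\tfrac12(V_i^+-V_i^-),\qquad V_{i-1}=\tfrac12(V_i^++V_i^-)+\lambda|\Delta_i| .$$
Then $\Delta_i$ depends only on $\xi_1,\dots,\xi_{i-1}$, and
$$V_i-V_{i-1}=\Delta_i\xi_i-\lambda|\Delta_i|.\tag{6.9}$$
If $\xi_i$ has conditional mean $\lambda\operatorname{sgn}\Delta_i$, then $V$ is a martingale. Lemma 6.2 therefore gives $V_0\le\alpha$. Taking expectations in (6.9) under $P_p$ and $P_q$, and using (6.8), we get
$$\sum_iE_p\max(-\Delta_i,0)\le\frac R{2\lambda},\qquad\sum_iE_q\max(\Delta_i,0)\le\frac R{2\lambda}.\tag{6.10}$$

*The first increments are small.* Let
$$K'=\left\lfloor\frac{\log\{\sqrt n/(\log n)^\nu\}}{\log r}\right\rfloor,\qquad\tau'=\min\{i\mid S_i=K'\}\wedge M.$$
For large $n$, $K'\ge1$. The likelihood ratio of $P_p$ to $P_q$ for the first $i-1$ signs is $r^{S_{i-1}}$, which is at most $r^{K'}$ on $\{i\le\tau'\}$. The likelihood ratio of $P_u$ to $P_p$ for the first $M$ signs is at most $(u/p)^M\le2$. Thus (6.10) yields
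$$\Sigma:=\sum_iE_u\big[|\Delta_i|\,1\{i\le\tau'\}\big]\le\frac{(1+r^{K'})R}\lambda=O(n^{-1/2}).$$
By (6.9),
$$E_u(V_{\tau'}-V_0)\le2(u-p)\Sigma=O(1/n),\qquad E_u|V_{\tau'}-V_0|\le2\Sigma=O(n^{-1/2}).\tag{6.11}$$

*The remaining observations.* Put $\ell_m=\ell(m,\lfloor b_m\rfloor)$. Among tests $\chi$ based on $m$ signs, the quantity $E_u\chi-\ell_mE_p\chi$ is maximized by the test that rejects when the number of positive signs plus $U$ exceeds $b_m$. That is,
$$E_u\chi\le1-\beta_m(u)+\ell_m(E_p\chi-\alpha).$$
Apply this to $\psi$ given the signs up to $\tau'$. By (6.9), $V$ is a $P_p$-supermartingale, so the conditional $P_p$-expectation of $\psi$ is at most $V_{\tau'}$. Since $V_0\le\alpha$,
$$E_u\psi\le1-E_u\beta_{n-\tau'}(u)+E_u\big[\ell_{n-\tau'}(V_{\tau'}-V_0)\big].\tag{6.12}$$

For $n-M\le m\le n$, Lemma 6.4(i) gives $\lfloor b_m\rfloor-mp=\sigma z\sqrt n+O(1)$. So (6.2) implies $\ell_n=O(1)$ and $\ell_m=\ell_n+O(n^{-1/2})$. By (6.11), the last term of (6.12) is at most $C/n$. Lemma 6.4(ii) now gives
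$$P_G(t\in\Gamma_n)\ge\beta_n(u)+\frac{E_u\tau'}{2n}\,\rho(x)-\frac Cn .$$

By Wald's identity and Hoeffding's inequality,
$$(2u-1)E_u\tau'=E_uS_{\tau'}\ge K'-(K'+M)P_u(S_M<K')=K'-o(1).$$
As $2u-1=\lambda+O(n^{-1/2})$, it follows that $E_u\tau'\ge d_n-C\log\log n$. This proves (4.4).

**Part (iv).** The upper bound follows from (ii). For the lower bound, either $R(\Gamma_n)>(\log n)^2/n$, which exceeds (4.5) for large $n$, or (iii) applies with $\nu=2$. In the second case choose $G$ and $t$ so that $x$ equals the maximizer $(z+\sqrt{z^2+4})/2$ of $\rho$. $\square$

### Proof of Theorem 4.2

Constants in this proof may depend on $G$. We have $\Theta(G)=[\theta_L,\theta_R]$. Fubini's theorem and Theorem 3.1 give
$$E_G|\Gamma\setminus\Theta(G)|=\int_{\Theta(G)^c}P_G(t\in\Gamma)\,dt,\qquad e_n(G)=\int_{\Theta(G)^c}\beta_n(u_G(t))\,dt .$$
We treat $t>\theta_R$, the other side being symmetric.

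Let $t_n$ be the point at which $x=B\sqrt{\log n}$. If the constant $B$ is large enough, (4.2) and Hoeffding's inequality give $P_G(t\in J_n)\le n^{-2-1/s}$ for $t\ge t_n$. By (4.2), $t\in J_n$ also requires at least $qn/2$ observations above $t$. For $t>n^{1/s}$ this has probability at most $2^n(Ct^{-s})^{qn/2}$. Together with (3.2), these bounds give
$$\int_{t_n}^\infty\beta_n(G(t))\,dt\le\int_{t_n}^\infty P_G(t\in J_n)\,dt=O(n^{-2}).$$

On $(\theta_R,t_n)$ substitute $x$ for $t$. Uniformly there, $dt=(1+o(1))\,\sigma\,dx/\{\sqrt n\,g(\theta_R)\}$. Moreover
$$\int_0^\infty\Phi(z-x)\,dx=\int_0^\infty\rho(x)\,dx=z\Phi(z)+\phi(z).$$
Lemma 6.4(ii) gives the formula for $e_n(G)$. Integrating (4.3) gives the upper bound in (4.6), because the term $C/n$ contributes only $O(n^{-3/2}\sqrt{\log n})$.

For the lower bound, integrate (4.4) over $x\le x_0$ and use (3.2) elsewhere. Let $n\to\infty$ and then $x_0\to\infty$. By Theorem 4.1(iv), this bound applies to $J_n$ as well. $\square$

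### Proof of Theorem 4.3

If $G$ is absolutely continuous and $t_1<t_2$ lie in $\Theta(G)$, then by Theorem 3.1 a robust interval contains both points with probability at least $1-2\alpha$. By Fatou's lemma,
$$P_G\big(\limsup_n|\Gamma_n|\ge t_2-t_1\big)\ge1-2\alpha>0.\tag{6.13}$$

(i) Continuity gives $v_1>0$ and $\tilde h(v_2)=2q$. Concavity gives $\tilde h(v_2/2)\ge q$, so $2v_1\le v_2\le2q<1$. Hence $\Lambda$ is well defined and finite.

*Lower bound.* Let $v,w\ge v_1$ with $v+w=v_2$. Cut the line at $t_1=Q(v)$ and $t_2=Q(1-w)$. Let $G$ give the three cells the masses $q,\lambda,q$, proportionally to $F^\circ$ within each cell. We check the condition of Lemma 6.1 for $\tilde h$.

- For the outer cells and their union, $\tilde h(v)\ge q$, $\tilde h(w)\ge q$ and $\tilde h(v+w)=2q$.
- For the middle cell, $\tilde h(1-v_2)\ge1-v_2\ge\lambda$.
- For the first two cells, concavity gives $1-\tilde h(1-w)\le\tilde h(v_2)-\tilde h(v)\le q$, so $\tilde h(1-w)\ge q+\lambda$. The last two cells are symmetric.

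Thus $G\in\mathcal P_{\tilde h}(F^\circ)$. Since $G(t_1)=q$ and $G(t_2)=p$, (6.13) yields $L\{\Gamma_n,F^\circ,\tilde h\}\ge\Lambda$.

*Upper bound.* Take a sequential sample from $\mathcal P_{\tilde h}(F^\circ)$. Let $F_n$ be the empirical distribution function and $\bar G_n$ the average of the first $n$ conditional distributions. By convexity, $\bar G_n\in\mathcal P_{\tilde h}(F^\circ)$. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, almost surely $F_n(t)-\bar G_n(t)\to0$ for all rational $t$.

Fix such an outcome, and a subsequence along which $J_n$ is nonempty and its endpoints converge in $[-\infty,\infty]$ to $y_1\le y_2$. For rationals $t_1>y_1$ and $t_2<y_2$, condition (4.2) gives $F_n(t_1)\ge q-o(1)$ and $1-F_n(t_2)\ge q-o(1)$ along the subsequence. With $v=F^\circ(t_1)$ and $w=1-F^\circ(t_2)$, it follows that
$$\tilde h(v)\ge q,\qquad\tilde h(w)\ge q,\qquad\text{and}\quad\tilde h(v+w)\ge2q\ \text{ if }t_1<t_2 .$$
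Since $\tilde h(0)<q$, the first two inequalities force $y_1$ and $y_2$ to be finite. If $t_1<t_2$, we can choose $v'\in[v_1,v]$ and $w'\in[v_1,w]$ with $v'+w'=v_2$. Then
$$t_2-t_1=Q(1-w)-Q(v)\le Q(1-w')-Q(v')\le\Lambda.$$
Hence $y_2-y_1\le\Lambda$, and $L^{\rm seq}\{J_n,F^\circ,\tilde h\}\le\Lambda$.

*The symmetric unimodal case.* Here $Q'(v)$ is, almost everywhere, a nondecreasing function of $|v-1/2|$. The function $Q(1-v_2+v)-Q(v)$ is symmetric about $v_2/2$, with derivative $Q'(v_2-v)-Q'(v)$. For $v\le v_2/2$ we have $|v_2-v-1/2|\le1/2-v$, so this derivative is nonpositive. The maximum is therefore attained at $v_1$.

(ii) Concavity gives $\tilde h(v)\ge q+pv$. So $\mathcal P_{\tilde h}(F^\circ)$ contains the mixture $G$ of $F^\circ$ and the uniform distribution on $(m,m+1)$ with weights $p$ and $q$. For large $m$, $\Theta(G)$ contains $Q(q/p)$ and $m$. Apply (6.13) and let $m\to\infty$. $\square$

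### Proof of Theorem 5.1

A test defines the confidence set that equals $\mathbb R\setminus\{\theta_0\}$ on rejection and $\mathbb R$ otherwise. This set is robust, or sequentially robust, if the test is.

(i) The level and the upper bound follow from Theorem 4.1(i) and (ii). The proof of Theorem 4.1(iii) uses the regret only at the fixed point $t$. With $t=\theta_0$ it therefore applies with the shortfall in place of $R$, and the lower bound follows as in Theorem 4.1(iv).

(ii) If $F^\circ(\theta_0)<v_1$, the conditional probability of $X_i\le\theta_0$ is at most $\tilde h(F^\circ(\theta_0))<q$. By the Azuma–Hoeffding inequality, (4.2) then fails at $\theta_0$ with probability tending to one, uniformly over sequential samples. The case $F^\circ(\theta_0)>1-v_1$ is symmetric.

If $q\le F^\circ(\theta_0)\le p$, take $G=F^\circ$. If $v_1\le F^\circ(\theta_0)<q$, reweight $F^\circ$ to have masses $q$ and $p$ on the left and right of $\theta_0$. This distribution belongs to $\mathcal P_{\tilde h}(F^\circ)$ by Lemma 6.1. The remaining case is symmetric. In each case $\theta_0\in\Theta(G)$, and Theorem 3.1 bounds the power by $\alpha$. $\square$
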